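\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Classical Models for the Blahut-Arimoto Algorithm on Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from Li and Cai's Blahut-Arimoto algorithm for classical-quantum channels with an input cost, we ask how well the classical Blahut-Arimoto algorithm, run on a suitable classical channel, can imitate it. The classical channel may have any output alphabet and a fixed cost offset, but it must serve all cost vectors. We show that, in the worst case over channels with a finite input alphabet and output dimension $m\geq3$, the least error in the computed value is $\frac12\log m-\log\log m$ nats, up to an additive constant of at most $5$. We also show that the error is superadditive under tensor products, and that it vanishes for two uses of a channel only if the output states commute. So, with arbitrary costs on blocks, it grows linearly in the block length for every noncommuting channel. For one use of a channel with distinct pure states and a real Gram matrix, the error vanishes exactly when the Gram matrix has an inverse which is an M-matrix up to a change of signs.
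\end{abstract}

\section{Introduction}
A classical-quantum channel $\N=\{\rho_x\}_{x\in\X}$ assigns an $m\times m$ density matrix $\rho_x$ to each letter of $\X=\{1,\dots,n\}$. An input distribution $p$ produces the state $\rho(p)=\sum_xp_x\rho_x$. The capacity \cite{holevo,sw} is the maximum of the Holevo information
\begin{align}
\chi(p)=H(\rho(p))-\sum_xp_xH(\rho_x).
\end{align}

In 1972, Arimoto \cite{arimoto} and Blahut \cite{blahut} gave an iterative algorithm for the capacity of a classical channel, and in 1998 Nagaoka \cite{nagaoka} gave a quantum version. In 2019, Li and Cai \cite{licai} analyzed it in the presence of a cost vector $s\geq0$ (see also \cite{risb,hsf}). With the Lagrange multiplier absorbed into $s$, their algorithm starts from the uniform $p^0$ and iterates
\begin{align}\label{ba}
p^{t+1}_x\propto p^t_x\exp\big(D(\rho_x\|\rho(p^t))-s_x\big).
\end{align}
In the limit it computes $F(s)=\max_p[\chi(p)-s^Tp]$. The analysis runs parallel to Arimoto's, and the output entropies $H(\rho_x)$ enter \eqref{ba} only as an extra cost. This suggests a question. Is \eqref{ba}, exactly or nearly, the classical algorithm for some other channel with shifted costs? The other channel need not come from a measurement, so the gap between accessible and Holevo information is no obstacle.

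For two letters the answer is yes. In 2023, Frenkel \cite{frenkel} expressed the quantum relative entropy through trace norms, and Hein\"avaara \cite{tjsm} constructed a joint spectral measure for any two Hermitian matrices. These results, developed further in \cite{ht,lhc,schmitt}, replace a pair of states by a pair of distributions. Some limits are also known. The trace norm on the span of three matrices need not be an $L_1$ norm \cite{planes} (see also \cite{oc}), the R\'enyi divergences built from trace norms are not additive \cite{ht}, and separable states can violate classical entropy inequalities \cite{fanizza}. To our knowledge, the size of the error made by the best classical channel has not been determined.

In this paper we find the worst-case error in each dimension $m\geq3$ up to an additive constant (Theorem \ref{size}). A channel that carries no information, with the constant offset $\frac12\log m$, has error at most $\frac12\log m$. In the worst case the best classical channel improves on this by only $\log\log m+O(1)$, and a Gaussian channel achieves that improvement. We also show that every noncommuting channel, even with two letters, has an error linear in the block length when costs on blocks are arbitrary (Corollary \ref{linear}). The article is organized as follows. In Section \ref{models} we define the error and derive its dual form. In Section \ref{analysis} we prove the two results above, and then classify the real pure-state channels for which a single use has no error.

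\textbf{Notations}: Logarithms are natural. $H$ is the von Neumann entropy and $D$ is the relative entropy. $\Delta_n$ is the set of distributions on $\X$, with vertices $e_x$, and $\mathbf1$ is the all-ones vector. For $c\in\R^n$ we write $\rho(c)=\sum_xc_x\rho_x$. The trace norm is $\|\cdot\|_1$, and $X_-$ is the negative part of a number or a Hermitian matrix $X$. The product of two channels has the states $\rho_x\otimes\sigma_z$, indexed by the pairs $(x,z)$.

\section{Classical models for classical-quantum channels}\label{models}
A classical channel $W$ is a family of probability measures $W_1,\dots,W_n$ on any measurable space. Put $w_x=dW_x/d(\sum_zW_z)$, and let $\mu$ be the image of $\sum_zW_z$ under $w=(w_x)_x$. This is Blackwell's standard measure \cite{blackwell}. The mutual information of $W$ is
\begin{align}\label{IW}
I_W(p)=\int_{\Delta_n}\Big[\sum_xp_xw_x\log w_x-p^Tw\log p^Tw\Big]d\mu.
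\end{align}
Every positive measure on $\Delta_n$ with $\int w\,d\mu=\mathbf1$ is a standard measure, namely that of $W_x=w_x\mu$. The classical algorithm is \eqref{ba} with $W_x$ in place of $\rho_x$, and it computes $F_W(s)=\max_p[I_W(p)-s^Tp]$.

We define the \emph{error} of $\N$ by the approximation problem
\begin{align}\label{primal}
\delta(\N)=\inf_{W,\;a\in\R^n}\ \max_{p\in\Delta_n}\big|\chi(p)-I_W(p)-a^Tp\big|.
\end{align}
Constants are linear functions on $\Delta_n$, so the offset $a$ includes them. The first lemma relates \eqref{primal} to the algorithm.

\begin{lemma}\label{meaning}
For all $W$ and $a$, the maximum in \eqref{primal} equals $\sup_{s\geq0}|F(s)-F_W(s-a)|$. Moreover, the following are equivalent:
\begin{enumerate}
\item $\delta(\N)=0$;
\item $\chi=I_W$ for some $W$;
\item some $W$ has the same iterates \eqref{ba} as $\N$ for every $s\geq0$.
\end{enumerate}
\end{lemma}
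\begin{proof}
For a continuous concave $g$ on $\Delta_n$, put $F_g(s)=\max_p[g(p)-s^Tp]$. Then $g(p)=\inf_s[F_g(s)+s^Tp]$. We may restrict to $s\geq0$, since the bracket is unchanged by adding a multiple of $\mathbf1$ to $s$. Neither transform increases uniform distances, which proves the first claim.

Suppose $\delta(\N)=0$. Both $\chi$ and $I_W$ vanish at the vertices, so $a\to0$ along a minimizing sequence. The standard measures form a weakly compact set on which \eqref{IW} is continuous, so a limit point gives 2). Clearly 2) implies 1).

At an interior $p$, the derivative of $\chi$ in the direction $e_x-p$ is $D(\rho_x\|\rho(p))-\chi(p)$, and likewise for $W$. So 2) implies 3). Conversely, $p^1$ covers the interior of $\Delta_n$ as $s$ varies. Agreement of $p^1$ and $p^2$ then shows that, at every interior point, the divergences of the two channels differ by a number independent of $x$. Hence $\chi-I_W$ is constant, and it is zero at the vertices.
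\end{proof}

Call a pair $(P,P')$ of random points of $\Delta_n$ \emph{balanced} if $\E P=\E P'$. For such a pair, write $\langle g\rangle=\E g(P)-\E g(P')$.

\begin{lemma}\label{dual}
The dual problem of \eqref{primal} is
\begin{align}\label{dualeq}
2\delta(\N)=\max_{(P,P')\text{ balanced}}\Big[\langle\chi\rangle-\sup_W\langle I_W\rangle\Big].
\end{align}
\end{lemma}
\begin{proof}
A balanced pair annihilates linear functions, and $\langle g\rangle\leq2\max|g|$. This gives ``$\geq$''. If $\delta(\N)=0$, then $P=P'$ attains equality.

By \eqref{IW}, the functions $I_W+a^Tp$ form a convex set $\mathcal K\subset C(\Delta_n)$. If $\delta(\N)>0$, separate $\mathcal K$ from the open ball of radius $\delta(\N)$ around $\chi$. We get a signed measure $\alpha$ of total variation one with
\begin{align*}
\int\chi\,d\alpha-\sup_{g\in\mathcal K}\int g\,d\alpha\geq\delta(\N).
\end{align*}
Since $a$ is free, $\int p\,d\alpha=0$. So $2\alpha_+$ and $2\alpha_-$ are probability measures with the same mean. Take them as the laws of $P$ and $P'$.
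\end{proof}

The usual chain rule argument for tensorization applies to the dual problem.

\begin{theorem}\label{super}
$\delta(\N_1\otimes\N_2)\geq\delta(\N_1)+\delta(\N_2)$.
\end{theorem}
\begin{proof}
Take independent optimal pairs $(P_i,P_i')$ in \eqref{dualeq}, and let $K_i=\sup_W\langle I_W\rangle$ for the $i$th pair. The pair $(P_1\otimes P_2,P_1'\otimes P_2')$ is balanced, and the Holevo information is additive on product inputs.

Let $W$ be a classical channel on the product alphabet, with output $Y$. For fixed $p_2$,
\begin{align*}
I_W(p_1\otimes p_2)=I(X_1;Y)+I(X_2;Y|X_1).
\end{align*}
The first term is $I_{W'}(p_1)$ for a channel $W'$ that does not depend on $p_1$. The second term is linear in $p_1$. So replacing $P_1$ by $P_1'$ lowers $\E I_W$ by at most $K_1$. Replacing $P_2$ by $P_2'$ afterwards lowers it by at most $K_2$. Hence $\langle I_W\rangle\leq K_1+K_2$, and Lemma \ref{dual} gives the claim.
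\end{proof}

To decide whether $\delta=0$ we need Frenkel's formula.

\begin{theorem}\cite{frenkel}\label{fr}
For matrices $X,Y\geq0$ with $\operatorname{supp}X\subset\operatorname{supp}Y$,
\begin{align*}
&\Tr X(\log X-\log Y)-\Tr(X-Y)\\
&\qquad=\int_{\R}\frac{\Tr((1-u)X+uY)_-}{|u|(u-1)^2}\,du.
\end{align*}
\end{theorem}

We use it through the following consequence.

\begin{lemma}\label{norm}
A channel $W$ with standard measure $\mu$ has $I_W=\chi$ if and only if
\begin{align}\label{rep}
\|\rho(c)\|_1=\int|c^Tw|\,d\mu(w)\quad\text{for all }c\in\R^n.
\end{align}
The functions $|c^Tw|$ span a dense subspace of $C(\Delta_n)$. So at most one finite signed measure satisfies \eqref{rep}, and if it is positive it is a standard measure.
\end{lemma}
\begin{proof}
Theorem \ref{fr} also holds for $W$, by integrating its $1\times1$ case against $\mu$. Since $2\Tr\rho(c)_-=\|\rho(c)\|_1-\mathbf1^Tc$ and $\chi(p)=\sum_xp_xD(\rho_x\|\rho(p))$, identity \eqref{rep} implies $\chi=I_W$.

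For the converse, fix an interior $p$ and a vector $h$ with $\mathbf1^Th=0$. The function $\varphi(v)=\Tr\rho(p+vh)_-$ is continuous, vanishes near $0$, and is $O(|v|)$. For small $t$, the substitution $v=(1-u)t$ gives
\begin{align*}
D(\rho(p+th)\|\rho(p))&=t^2\int\frac{\varphi(v)\,dv}{v^2|v-t|}\\
&=\sum_{k\geq0}t^{k+2}\int v^{-k}\frac{\varphi(v)\,dv}{|v|^3}.
\end{align*}
The left side equals $\chi(p)+th^T\nabla\chi(p)-\chi(p+th)$. The coefficients on the right are the moments of a finite measure in the bounded variable $1/v$, so they determine $\varphi$. The same calculation applies to $W$. Thus $\chi=I_W$ gives \eqref{rep} when $\mathbf1^Tc=1$, and then for all $c$ by homogeneity and continuity.

Finally, let a signed measure $\nu$ annihilate all $|c^Tw|$, and take $c=h-t\mathbf1$ with any $h\in\R^n$. The second distributional derivative of $\int|h^Tw-t|\,d\nu$ in $t$ is twice the image of $\nu$ under $w\mapsto h^Tw$. All these images vanish, so the Fourier transform of $\nu$ is zero. This proves density. Taking $c=e_x$ in \eqref{rep} gives $\int w_x\,d\mu=1$.
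\end{proof}

\section{Error analysis}\label{analysis}
We first show that noncommuting states always cause an error on two channel uses. We then determine how large the error can be.

\subsection{The error is unavoidable on two uses}
Let $\omega(x)=x/\sinh x$, with $\omega(0)=1$.

\begin{lemma}\label{omega}
The function
\begin{align*}
\Omega(x,y)=\tfrac12[\omega(x+y)+\omega(x-y)]-\omega(x)\omega(y)
\end{align*}
is zero if $xy=0$ and positive otherwise.
\end{lemma}
\begin{proof}
The case $xy=0$ is clear, and by evenness we may take $x,y>0$. For $x\neq y$ the addition formulas give
\begin{align*}
\Omega(x,y)=xy\sinh x\sinh y\,\frac{u(y)-u(x)}{\sinh^2x-\sinh^2y},
\end{align*}
where, by the partial fraction expansion of $\coth$,
\begin{align*}
u(x)=\frac{\coth x}{x}-\frac1{\sinh^2x}=\sum_{k\geq1}\frac{4\pi^2k^2}{(x^2+\pi^2k^2)^2}.
\end{align*}
Since $u'<0$ on $(0,\infty)$, the quotient is positive, and so is its limit as $y\to x$.
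\end{proof}

\begin{theorem}\label{two}
$\delta(\N\otimes\N)=0$ if and only if the states $\rho_x$ commute.
\end{theorem}
\begin{proof}
Commuting states form a classical channel. Conversely, let $I_W$ equal the Holevo information of $\N\otimes\N$, and let $\mu$ be the standard measure of $W$.

We first show that $\mu$ is a product. Let $X_1,X_2$ be independent with the uniform distribution $p$. Then
\begin{align*}
I(X_1;X_2|Y)={}&I(X_1;Y|X_2)+I(X_2;Y|X_1)\\
&-I(X_1X_2;Y).
\end{align*}
Here $I(X_2;Y|X_1)=\sum_xp_xI_W(e_x\otimes p)=\chi(p)$. Likewise $I(X_1;Y|X_2)=\chi(p)$ and $I(X_1X_2;Y)=2\chi(p)$. So $X_1$ and $X_2$ are independent given $Y$. Their posterior distribution is $w$, so $w=w'\otimes w''$ for $\mu$-almost every $w$. Regard $\mu$ as a measure on the pairs $(w',w'')\in\Delta_n\times\Delta_n$. Lemma \ref{norm} with $c=b\otimes b'$ gives
\begin{align*}
\int|b^Tw'|\,|b'^Tw''|\,d\mu=\|\rho(b)\|_1\|\rho(b')\|_1.
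\end{align*}
Let $\mu_1$ be the first marginal of $\mu$ divided by $n$. Taking $b'=\mathbf1$ shows that $\mu_1$ satisfies \eqref{rep} for $\N$. So $\mu$ and $\mu_1\otimes\mu_1$ agree on the products $|b^Tw'||b'^Tw''|$. These span a dense subspace of $C(\Delta_n\times\Delta_n)$, hence $\mu=\mu_1\otimes\mu_1$.

Now fix any interior $p$ and any $h$ with $\mathbf1^Th=0$. Let $Q_1$ be minus the second derivative of $\chi$ at $p$ in the direction $h$. Let $Q_2$ be the same quantity for $\N\otimes\N$ at $p\otimes p$ in the direction $h\otimes h$. By \eqref{IW},
\begin{align}\label{Q}
Q_1=\int\frac{(h^Tw)^2}{p^Tw}\,d\mu_1,\qquad Q_2=Q_1^2.
\end{align}
To compute them from the states, work on the support of $\rho(p)$, in an eigenbasis with eigenvalues $\lambda_i>0$. Put
\begin{align*}
M_{ij}=\frac{|\rho(h)_{ij}|^2}{\sqrt{\lambda_i\lambda_j}},\qquad t_{ij}=\frac12\log\frac{\lambda_i}{\lambda_j}.
\end{align*}
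The standard formula for the second derivative of the entropy gives
\begin{align*}
Q_1&=\sum_{i,j}|\rho(h)_{ij}|^2\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}=\sum_{i,j}M_{ij}\,\omega(t_{ij}),\\
Q_2&=\sum_{i,j,k,l}M_{ij}M_{kl}\,\omega(t_{ij}+t_{kl}),
\end{align*}
where the quotient means $1/\lambda_i$ if $\lambda_i=\lambda_j$. Symmetrizing in $k,l$ and using \eqref{Q}, we get
\begin{align*}
0=Q_2-Q_1^2=\sum_{i,j,k,l}M_{ij}M_{kl}\,\Omega(t_{ij},t_{kl}).
\end{align*}
By Lemma \ref{omega}, $M_{ij}=0$ whenever $\lambda_i\neq\lambda_j$. So $\rho(h)$ commutes with $\rho(p)$. With $h=e_x-p$, each $\rho_x$ commutes with $\rho(p)$ for all interior $p$, and hence with every $\rho_z$.
\end{proof}

\begin{corollary}\label{linear}
If the states of $\N$ commute, then $\delta(\N^{\otimes k})=0$ for all $k$. Otherwise $\delta(\N\otimes\N)>0$ and
\begin{align*}
\lfloor k/2\rfloor\,\delta(\N\otimes\N)\leq\delta(\N^{\otimes k})\leq\tfrac k2\log n.
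\end{align*}
In particular, the supremum of $\delta$ over channels with $n$ letters is $\Theta(\log n)$ as $n\to\infty$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorems \ref{super} and \ref{two}. On $n$ letters we have $0\leq\chi\leq\log n$, so $I_W=0$ with a constant offset gives $\delta\leq\frac12\log n$. This yields both upper bounds. For the last claim, take $\lfloor\log_2n\rfloor$ uses of a noncommuting binary channel, and note that adding letters cannot lower $\delta$.
\end{proof}

\subsection{The size of the error}
Let $\delta_m$ be the supremum of $\delta(\N)$ over all channels with output dimension $m$ and a finite input alphabet.

\begin{theorem}\label{size}
For every $m\geq3$,
\begin{align}
-3\leq\delta_m-\Big(\frac12\log m-\log\log m\Big)\leq5.
\end{align}
The lower bound is achieved by a channel with real pure states.
\end{theorem}

For the lower bound we compare $m$ random vectors in $\R^m$ with $m$ random vectors in a random subspace of dimension $O(\log^2m)$. The Holevo information distinguishes the two ensembles. We show by hypercontractivity that, on average, no classical channel carries much more information about the first. Klartag and Regev \cite{kr} used hypercontractivity in a similar spirit for the vector in subspace problem.

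\begin{theorem}\cite{nelson}\label{hyper}
Let $U,U'$ be jointly Gaussian standard vectors in $\R^m$ with $\E UU'^T=\kappa I$. For $f\geq0$ with $\E f(U)=1$, and $\alpha=1/(1+|\kappa|)$,
\begin{align*}
\E[f(U)^\alpha f(U')^\alpha]\leq1.
\end{align*}
\end{theorem}

Let $U_1,\dots,U_m$ be independent standard Gaussian vectors in $\R^m$. Put $r=\lceil2\log^2m\rceil$ and $U_j'=Vb_j$. Here $V$ is an $m\times r$ standard Gaussian matrix, $b_1,\dots,b_m$ are uniform on $\{\pm r^{-1/2}\}^r$, and all of them are independent. Each $U_j'$ is standard Gaussian. For nonnegative numbers $f_1,\dots,f_m$ with mean $\bar f$, let
\begin{align*}
\Ent(f_j)=\frac1m\sum_jf_j\log f_j-\bar f\log\bar f.
\end{align*}

\begin{lemma}\label{key}
If $f\geq0$ is bounded and $\E f(U_1)=1$, then
\begin{align*}
\E\Ent(f(U_j))-\E\Ent(f(U_j'))\leq K,
\end{align*}
where $K=1/e+2\log(1+2e)<4.1$.
\end{lemma}
\begin{proof}
We compare both terms with
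\begin{align*}
J=\E[f(U_1)\log\min\{f(U_1),m\}].
\end{align*}
The function $\Ent$ is convex and positively homogeneous, hence subadditive, and $\Ent(f_j)\leq\bar f\log m$. Split $f$ into $f1_{f\leq m}$ and $f1_{f>m}$. Use $-x\log x\leq1/e$ for the first part and the last bound for the second. This gives
\begin{align}\label{up}
\E\Ent(f(U_j))\leq J+1/e.
\end{align}

Now put $f_j=f(U_j')$, $R=\max\{f_1,m\}$ and $u_j=f_j/R$. By exchangeability, $\E\Ent(f_j)=\E[f_1\log(f_1/\bar f)]$. Since $\min\{f_1,m\}=mf_1/R$,
\begin{align}
J-\E\Ent(f_j)&=\E\Big[f_1\log\frac{m\bar f}{R}\Big]\nonumber\\
&\leq\E\Big[f_1\log\Big(1+\sum_{j\geq2}u_j\Big)\Big].\label{loss}
\end{align}
Let $\kappa_j=b_1^Tb_j$ and $\alpha_j=1/(1+|\kappa_j|)\in[\frac12,1]$. We have $u_j\leq u_j^{\alpha_j}+u_j^{2\alpha_j}$, so $1+\sum u_j\leq(1+\sum u_j^{\alpha_j})^2$. By Jensen's inequality for the probability density $f_1$, \eqref{loss} is at most
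\begin{align}\label{jensen}
2\log\Big(1+\sum_{j\geq2}\E[f_1u_j^{\alpha_j}]\Big).
\end{align}
From $R^{\alpha_j}\geq f_1^{1-\alpha_j}m^{2\alpha_j-1}$ and $\alpha_j\geq1-|\kappa_j|$ we get
\begin{align*}
f_1u_j^{\alpha_j}\leq m^{2|\kappa_j|-1}f_1^{\alpha_j}f_j^{\alpha_j}.
\end{align*}
Given the $b_j$, Theorem \ref{hyper} applies to $U_1',U_j'$ with $\kappa=\kappa_j$. Also $\kappa_j$ is the mean of $r$ independent signs, so $\E e^{t\kappa_j}\leq e^{t^2/(2r)}$. Hence
\begin{align*}
\E[f_1u_j^{\alpha_j}]\leq\frac1m\E\, m^{2|\kappa_j|}\leq\frac2m e^{2\log^2m/r}\leq\frac{2e}m.
\end{align*}
So \eqref{jensen} is at most $2\log(1+2e)$. Adding \eqref{up} completes the proof.
\end{proof}

For the upper bound we use a Gaussian channel.

\begin{lemma}\label{gauss}
Let $\psi$ be a random unit vector in $\mathbb C^m$ taking finitely many values, and let $\sigma=\E|\psi\rangle\langle\psi|$. Let $Y=\sqrt\beta\,\psi+Z$, where $\beta=\frac18\log m$ and $Z$ is an independent standard complex Gaussian vector. Then
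\begin{align}
I(\psi;Y)-H(\sigma)&\leq\beta-2\log\beta+3,\label{g1}\\
H(\sigma)-I(\psi;Y)&\leq\log m-\beta+2\log2.\label{g2}
\end{align}
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the nonzero eigenvalues of $\sigma$, and put $u_i=\beta\lambda_i\leq\beta$. Gaussian vectors maximize entropy for given second moments, so $I(\psi;Y)\leq\sum_i\log(1+u_i)$. For $u\geq0$,
\begin{align*}
\log(1+u)\leq u-\frac{u^2}{2(1+u)}\leq u-\frac u4\min\{u,1\}.
\end{align*}
So the left side of \eqref{g1} is at most
\begin{align*}
\sum_i\lambda_i\Big[\beta-\frac\beta4\min\{u_i,1\}+\log\frac{u_i}\beta\Big].
\end{align*}
If $u_i\leq1$, use $\log u_i-\beta u_i/4\leq\log(4/\beta)-1$. If $u_i>1$, use $\log(u_i/\beta)\leq0$ and $2\log\beta-\beta/4\leq3$. In both cases the bracket is at most $\beta-2\log\beta+3$, which proves \eqref{g1}.

Let $\Pi$ project onto the eigenvectors of $\sigma$ with eigenvalue at most $m^{-1/2}$, and put $\theta=1-\Tr\Pi\sigma$. At most $\sqrt m$ eigenvalues are larger, so
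\begin{align}\label{Hs}
H(\sigma)\leq\log2+(1-\theta/2)\log m.
\end{align}
Let $\nu$ and $\gamma$ be the laws of $\Pi Y$ and $\Pi Z$. Then
\begin{align*}
I(\psi;Y)\geq I(\psi;\Pi Y)=\beta(1-\theta)-D(\nu\|\gamma).
\end{align*}
Take an independent copy $\psi'$ of $\psi$ and put $T=\operatorname{Re}\langle\psi|\Pi|\psi'\rangle$. We have $|T|\leq1$ and $\E T^2\leq\Tr[(\Pi\sigma)^2]\leq m^{-1/2}$. By Jensen's inequality,
\begin{align*}
e^{D(\nu\|\gamma)}\leq\int\Big(\frac{d\nu}{d\gamma}\Big)^2d\gamma=\E e^{2\beta T}\leq1+e^{2\beta}\E|T|\leq2.
\end{align*}
So $I(\psi;Y)\geq\beta(1-\theta)-\log2$. Together with \eqref{Hs} and $\beta\leq\frac12\log m$, this proves \eqref{g2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
For the upper bound, write each $\rho_x$ as a finite mixture of pure states. On input $x$, let $W$ draw $\psi$ from this mixture and output $Y$ as in Lemma \ref{gauss}. Then $\sigma=\rho(p)$ and
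\begin{align*}
I_W(p)=I(\psi;Y)-I(\psi;Y|X),
\end{align*}
where the last term is linear in $p$. So $\chi-I_W$ differs from $H(\sigma)-I(\psi;Y)$ by a linear function. By Lemma \ref{gauss}, the latter stays in a fixed interval of length
\begin{align*}
\log m-2\log\log m+2\log8+3+2\log2.
\end{align*}
Choose $a$ to cancel the linear function and the midpoint of the interval. The error is then at most half this length, which is less than $\frac12\log m-\log\log m+5$.

For the lower bound, let $\tau$ be the uniform mixture of the pure states $U_j/\|U_j\|$, and define $\tau'$ from the $U_j'$ in the same way. Since $\E\Tr\tau^2\leq2/m$ and $\tau'$ has rank at most $r\leq3\log^2m$,
\begin{align*}
\E H(\tau)&\geq-\log\E\Tr\tau^2\geq\log m-\log2,\\
H(\tau')&\leq2\log\log m+\log3.
\end{align*}
Partition the unit sphere of $\R^m$ into finitely many cells of positive measure, and choose one vector in each. These are the states of our channel. Let $x(U)$ be the cell of $U/\|U\|$. Let $P$ and $P'$ be the empirical distributions of the $x(U_j)$ and of the $x(U_j')$. They are balanced, with a common mean $\pi>0$. The entropy is uniformly continuous, so for small enough cells
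\begin{align}\label{chigap}
\langle\chi\rangle\geq\log m-2\log\log m-\log6-0.1.
\end{align}

Given any $W$ on this alphabet, put $q=\sum_x\pi_xW_x$ and $f_y(U)=(dW_{x(U)}/dq)(y)$. For $q$-almost every $y$, the function $f_y$ is bounded and has mean one. Moreover
\begin{align*}
I_W(P)=\int\Ent(f_y(U_j))\,dq(y),
\end{align*}
and likewise for $P'$. Lemma \ref{key} gives $\langle I_W\rangle\leq K$. Since $K+\log6+0.1<6$, the bound follows from \eqref{chigap} and Lemma \ref{dual}.
\end{proof}

The alphabet in this proof is very large, but a polynomial one comes close to the same leading term.

\begin{corollary}
For every $\eta>0$ there are a constant $L$ and channels with arbitrarily large $m$ such that $n\leq m^L$ and $\delta\geq(\frac12-\eta)\log m$.
\end{corollary}
\begin{proof}
Theorem \ref{size} gives one channel with $\delta\geq(\frac12-\eta)\log m$. Apply Theorem \ref{super} to its tensor powers.
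\end{proof}

\subsection{Special cases with no error on one use}
A single use of a noncommuting channel can have no error. We give a necessary condition, and then a full answer for real pure states. Recall the assumption under which geometric convergence is studied in \cite{licai}.

\begin{assumption}\label{as}
The matrices $\rho_1,\dots,\rho_n$ are linearly independent.
\end{assumption}

We need the following theorem of Motzkin and Taussky.

\begin{theorem}\cite{mt}\label{propL}
Let $X,Y$ be Hermitian. If there are numbers $\xi_j,\eta_j$ such that $\det(tI-uX-vY)=\prod_j(t-u\xi_j-v\eta_j)$ for all $t,u,v$, then $XY=YX$.
\end{theorem}

\begin{theorem}\label{nec}
If $\delta(\N)=0$, then all $\rho_x$ are mixtures of one family of pure states whose vectors are linearly independent. In particular, under Assumption \ref{as}, $n>m$ implies $\delta(\N)>0$.
\end{theorem}
\begin{proof}
Work on the support of $\bar\rho=\rho(\mathbf1)$, of dimension $d\leq m$, and put $L(h)=\bar\rho^{-1/2}\rho(h)\bar\rho^{-1/2}$. By \eqref{rep},
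\begin{align}\label{kink}
\|\rho(h)-t\bar\rho\|_1=\int|h^Tw-t|\,d\mu.
\end{align}
Let $t$ be an eigenvalue of $L(h)$, and let $\Pi\neq0$ project onto the kernel of $X=\rho(h)-t\bar\rho$. Both $\operatorname{sgn}X\pm\Pi$ are subgradients of the trace norm at $X$, and $\Tr\Pi\bar\rho>0$. So \eqref{kink} is not differentiable at $t$, which forces $\mu\{w:h^Tw=t\}>0$.

Let $\mu_0$ be the nonatomic part of $\mu$. By Fubini's theorem, for almost every $h$ the set $\{h^Tw=h^Tw'\}$ is $\mu_0\otimes\mu_0$-null. For such $h$, every eigenvalue of $L(h)$ equals $h^Tw$ for an atom $w$ of $\mu$. There are countably many atoms, so some atoms $w^1,\dots,w^d$ satisfy
\begin{align*}
\det(tI-L(h))=\prod_j(t-h^Tw^j)
\end{align*}
for all $t$ and a set of $h$ of positive measure. Both sides are polynomials, so this holds for all $h$. By Theorem \ref{propL}, the matrices $L(e_x)\geq0$ have a common orthonormal eigenbasis $v_j$. The vectors $\bar\rho^{1/2}v_j$, once normalized, form the required family. The span of the $\rho_x$ then has dimension at most $d$.
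\end{proof}

Now let $\rho_x=|\psi_x\rangle\langle\psi_x|$, with a real Gram matrix $G_{xz}=\langle\psi_x|\psi_z\rangle$. When $G$ is invertible, put $A=G^{-1}$, $B_{xx}=0$, and $B_{xz}=-A_{xz}$ for $x\neq z$. For a nonempty $S\subset\X$ and $\ell\in\R_+^S$, write $|\ell|=\sum_x\ell_x$. Define $h_{\{x\}}(\ell)=e^{-A_{xx}\ell_x}$ and, for $|S|\geq2$,
\begin{align}
h_S(\ell)&=|\ell|\,e^{-\sum_xA_{xx}\ell_x}\,\Sigma_S(\ell),\nonumber\\
\Sigma_S(\ell)&=\sum\frac{B_{x_1x_2}\cdots B_{x_kx_1}}k\prod_{x\in S}\frac{\ell_x^{n_x-1}}{(n_x-1)!}.\label{loop}
\end{align}
The sum is over all finite sequences $(x_1,\dots,x_k)$ whose set of values is $S$, and $n_x$ counts the occurrences of $x$. It converges locally uniformly. Let $\Lambda$ be the signed measure with density $h_S$ on each $\R_{>0}^S$.

For $B\geq0$, the measure $\Lambda/|\ell|$ is the distribution of occupation times under Le Jan's Markov loop measure \cite{lejan}. The next proof uses its determinant identity, and polar coordinates as in \cite{bhk}.

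\begin{lemma}\label{loops}
For every invertible real Gram matrix $G$, the functions $h_S$ decay exponentially, and the image $\mu$ of $\Lambda$ under $\ell\mapsto\ell/|\ell|$ satisfies \eqref{rep}.
\end{lemma}
\begin{proof}
Let $g$ be the average of
\begin{align*}
\exp\Big(-\sum_{x,z}A_{xz}\zeta_x\zeta_ze^{i(\theta_z-\theta_x)}\Big)
\end{align*}
over $\theta\in[0,2\pi]^n$. It is entire and even in each $\zeta_x$, so it is an entire function of the variables $\ell_x=\zeta_x^2$. With $C=\operatorname{diag}(c)$ and $c\geq0$, the complex Gaussian integral in polar coordinates reads
\begin{align*}
\int_{\R_+^n}e^{-c^T\ell}g(\ell)\,d\ell=\frac1{\det(A+C)}.
\end{align*}
If $\ell\geq0$ and $\ell'\in\mathbb C^n$ has $|\ell'_x-\ell_x|\leq1$ for all $x$, then $\ell_x'$ has a square root within $1$ of $\sqrt{\ell_x}$. Hence
\begin{align*}
\log|g(\ell')|\leq-\lambda_{\min}(A)|\ell|+O(1+\sqrt{|\ell|}).
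\end{align*}
By Cauchy's estimates, all derivatives of $g$ decay exponentially on $\R_+^n$.

By Cramer's rule, $\det(A+C)\Tr(A+C)^{-1}$ is a linear combination of monomials $\prod_{x\in T}c_x$ with $T\neq\X$. Integrating by parts once in each variable of $T$ gives
\begin{align}\label{laplace}
\Tr(A+C)^{-1}=\sum_{S\neq\emptyset}\int_{\R_+^S}e^{-c^T\ell}\tilde h_S(\ell)\,d\ell,
\end{align}
where the $\tilde h_S$ are continuous and decay exponentially. The identity extends analytically to $\operatorname{Re}c\geq0$.

For large $c$, expand the left side in powers of $B$. The series converges absolutely, and its zeroth term gives the $h_{\{x\}}$. A sequence $(x_1,\dots,x_k)$ contributes
\begin{align*}
\frac{B_{x_1x_2}\cdots B_{x_kx_1}}{A_{x_1x_1}+c_{x_1}}\prod_x(A_{xx}+c_x)^{-n_x}.
\end{align*}
Recall that $(b+c)^{-j}$ is the Laplace transform of $e^{-b\ell}\ell^{j-1}/(j-1)!$. So this is the transform of the corresponding term of $h_S$, with $\ell_{x_1}/n_{x_1}$ in place of $|\ell|/k$. Averaging over the $k$ cyclic shifts turns the former into the latter. By uniqueness of Laplace transforms, $\tilde h_S=h_S$.

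Now take real $c$ and $u$. Subtract \eqref{laplace} at $t\mathbf1+iuc$ from \eqref{laplace} at $t\mathbf1$, take real parts, and integrate over $t>0$. We obtain
\begin{align*}
\log|\det(I+iuGC)|=\int\frac{1-\cos(uc^T\ell)}{|\ell|}\,d\Lambda.
\end{align*}
The nonzero eigenvalues $\lambda_j$ of $GC$ are those of $\rho(c)$, so the left side is $\frac12\sum_j\log(1+u^2\lambda_j^2)$. Integrating both sides against $2\,du/(\pi u^2)$ over $u>0$ gives $\sum_j|\lambda_j|=\int|c^T\ell|/|\ell|\,d\Lambda$, which is \eqref{rep}.
\end{proof}

\begin{theorem}\label{real}
Let $\N$ consist of distinct pure states with a real Gram matrix $G$. Then $\delta(\N)=0$ if and only if $G$ is invertible and, after changing the signs of some $\psi_x$, all off-diagonal entries of $G^{-1}$ are nonpositive (that is, $G^{-1}$ is an M-matrix).
\end{theorem}
\begin{proof}
If $B\geq0$, the measure $\mu$ of Lemma \ref{loops} is positive, so $\delta(\N)=0$ by Lemma \ref{norm}.

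Conversely, let $\delta(\N)=0$. By Theorem \ref{nec}, the $\psi_x$ are linearly independent. By the uniqueness in Lemma \ref{norm}, the measure $\mu$ of Lemma \ref{loops} is positive. On the open face of $\Delta_n$ with support $S$, its density is proportional to $\int_0^\infty h_S(tw)t^{|S|-1}dt$. This function is continuous on the closed face. So $\Sigma_S$ cannot be negative along a whole ray of $\R_+^S$, even a ray in the boundary.

Suppose that no change of signs makes $B\geq0$. Choose the signs so that $B>0$ on a spanning forest of the graph of nonzero entries of $B$. A remaining negative edge closes a cycle on which the product of the entries is negative. Take a shortest such cycle, on the vertices $S=\{1,\dots,k\}$ in this order. It has no chord, since a chord would split off a shorter negative cycle.

If $k\geq4$, take $\ell=te_1$. Only sequences that visit each of $2,\dots,k$ exactly once contribute to \eqref{loop}. In such a sequence, read cyclically, each of $3,\dots,k-1$ lies between its two neighbors. So the sequence goes once around the cycle, and
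\begin{align*}
\Sigma_S(te_1)=2B_{12}B_{23}\cdots B_{k1}<0.
\end{align*}

If $k=3$, change signs so that $B_{13}=b_1$, $B_{23}=b_2$ and $B_{12}=-b_3$, with all $b_i>0$. Take $\ell=t(b_2^2,b_1^2,0)$, and put $b=b_1b_2b_3$ and $z_j=(bt)^j/j!$. A contributing sequence visits $3$ once and alternates between $1$ and $2$ elsewhere. The alternating paths from $1$ to $1$ contribute $b\sum_{j\geq0}z_jz_{j+1}$, and so do those from $2$ to $2$. The paths from $1$ to $2$ contribute $-b\sum_{j\geq0}z_j^2$, and so do those from $2$ to $1$. Hence
\begin{align*}
\Sigma_S(\ell)=-b\Big(1+\sum_{j\geq0}(z_j-z_{j+1})^2\Big)<0.
\end{align*}
In both cases $\Sigma_S$ is negative along a ray, which is a contradiction.
\end{proof}

\begin{remark}
The sign condition in Theorem \ref{real} is the Griffiths-Bapat criterion \cite{griffiths,bapat} for the squares of a Gaussian vector with covariance $G$ to be infinitely divisible. That criterion concerns the positivity of $\Lambda$, whereas we could assume only the positivity of its image $\mu$. As an example, $n\geq3$ distinct pure states with a common real overlap have no error exactly when the overlap is nonnegative. This includes pulse position modulation with coherent states.
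\end{remark}

\begin{remark}
(Scope). The error measures whether one classical channel can serve all cost vectors. For $\N^{\otimes k}$ these include costs that are not sums over the $k$ letters. A single value $F(s)$ can of course always be matched. The rate $\delta(\N\otimes\N)$ in Corollary \ref{linear} is shown to be positive but is not computed. We have not determined the best constant in $\Theta(\log n)$, or an analogue of Theorem \ref{real} for complex Gram matrices or mixed states.
\end{remark}

\end{document}
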